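# Exact Algorithms for Double-Bracket and Scaled Toda Flows

Claude

*Autonomous unpublished manuscript*

**Abstract.** The QR-algorithm reproduces the Toda flow exactly at integer times. Moore, Mahony and Helmke noted that no such algorithm, and no explicit solution, was known for Brockett's equation $\dot H=[H,[H,N]]$. We determine when such an algorithm exists. Let $N$ be nonscalar, and consider an open set of real symmetric matrices with a given spectrum. The flow on this set can be reproduced at prescribed times by finitely many algebraic operations and entire functions if and only if the spectrum has at most two distinct points. The same criterion holds for semialgebraic iterations with finitely many auxiliary variables. Quadratures do not help if $H$ and $N$ each have at least three distinct eigenvalues and one of them has three that are not equally spaced. We also characterise the QR-algorithm. For almost every spectrum, a scaled Toda flow with nonnegative weights has a finite exact algorithm only if it consists of QR flows on disjoint principal submatrices.

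**Key words.** double-bracket flow, QR-algorithm, Toda flow, exact discretisation, monodromy

**AMS subject classifications.** 15A18, 34M15, 34M35, 65F15

## 1. Introduction

The study of eigenvalue algorithms through differential equations rests on an identity. If $e^{tH_0}=QR$, then $Q^TH_0Q$ solves the Toda equation, so the QR-algorithm follows a flow with no discretisation error [19], [7]. Other matrix factorisations lead to other flows [6]. The converse question is which flows come from algorithms.

The principal test case is Brockett's double-bracket equation [3],

$$\dot H=[H,[H,N]],\tag{1}$$

where $H$ and $N$ are real symmetric $n\times n$ matrices. It is a gradient flow of $\psi(H)=\|H-N\|^2$ on the isospectral manifold $M(H_0)=\{U^TH_0U: U\in O(n)\}$. Moore, Mahony and Helmke [14] pointed out that (1) had not been identified with any linear algebra algorithm and had not been solved explicitly. They introduced the Lie-bracket recursion to approximate it, and this recursion is now also used in quantum computation [10].

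Exact answers are known in special cases. For tridiagonal $H$ and $N=\operatorname{diag}(n,\dots,1)$, equation (1) is the Toda lattice [1]. If $H$ has only two distinct eigenvalues, it reduces to a Riccati equation [11]. In general there are series expansions [12]. Singularities of the related Oja–Brockett flow are studied in the recent preprint [18], which we have seen only in part and do not use.

In this paper we show that, on open subsets of $M(H_0)$, the Riccati case is the only one with an exact algorithm. Suppose that $N$ is nonscalar and $H_0$ has at least three distinct eigenvalues. Then no finite combination of arithmetic operations, roots of polynomials and entire functions gives the flow at a prescribed time. This rules out every finite combination of QR and polar factorisations, matrix exponentials and complete eigenvalue decompositions. Multistep methods and semialgebraic iterations with auxiliary variables are ruled out as well (Theorem 4.3).

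Under a condition on the two spectra, which holds for all simple spectra when $n\ge4$, the flow cannot be written with quadratures either. The same is then true of almost every individual solution (Theorem 4.4).

We next consider Chu's scaled Toda flows [5],

$$\dot H=[C\circ H,H],\qquad C=-C^T,\tag{2}$$

where $\circ$ is the entrywise product. The Toda flow has $c_{ij}=1$ for $i<j$, while (1) has $c_{ij}=\mu_i-\mu_j$ when $N=\operatorname{diag}(\mu_i)$. Assume that $c_{ij}\ge0$ for $i<j$. We prove that, for almost every spectrum, the only flows (2) with a finite exact algorithm are QR flows on disjoint principal submatrices (Theorem 7.1).

The proofs continue solutions to complex time. Using the monodromy of a linearised equation as an obstruction goes back to Ziglin [20], and was developed by Morales-Ruiz and Ramis [15] and, for quadratures, by Casale [4]. Our treatment of formulas follows Khovanskii's topological Galois theory [13]. The separation of singularities by a time shift is familiar from difference equations [17]. What we add is a way of applying these ideas to a single time-step on an arbitrary open set, together with a monodromy calculation that decides every pair of spectra.

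The paper has nine sections. Section 2 defines exact algorithms and gives a necessary condition for their existence, and §3 computes the required monodromy. Section 4 treats (1). State-dependent step-sizes are considered in §5, the singular value flow in §6, and the flows (2) in §7. Section 8 concludes, and two arguments are deferred to the Appendix.

## 2. Exact algorithms

In this section we define the computations that are allowed, and show that they restrict the branching of solutions in complex time.

**CONDITION 2.1.** *The manifold $M$ is an orbit of a compact connected Lie group $\mathcal G$ acting linearly on a space of real matrices. The flow $\phi_t$ on $M$ is generated by a polynomial vector field tangent to $M$.*

The flows (1) and (2) satisfy this condition with $M=M(H_0)$ and $\mathcal G=SO(n)$. Each $\phi_t$ is real analytic on $M$.

Fix times $0=t_0<t_1<\dots<t_m$, with $m\ge1$, and a nonempty connected open set $W\subset M$. A *formula* is a finite list $f_1,\dots,f_r$ of complex-valued analytic functions on $W$ that contains all entries of $\phi_{t_m}$. Each member of the list must obey one of the following rules.

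- **(F1)** $f_j$ is an entry of $\phi_{t_k}$ for some $k<m$.
- **(F2)** $f_j=E(f_1,\dots,f_{j-1})$ for an entire function $E$.
- **(F3)** $f_j$ is a root of a polynomial whose coefficients are earlier members, with leading coefficient not identically zero.
- **(F4)** $df_j$ is a finite sum of terms $f_k\,df_l$ with $k,l<j$.

A formula is *finite* if it does not use the quadrature rule (F4). We say that the flow *has a formula* if one exists for some choice of times and some $W$. The *type* of a formula is its sequence of rules, together with the degrees occurring in (F3).

*Remark 2.1.* Rule (F2) includes constants, polynomials and matrix exponentials. Rule (F3) includes division, square roots and eigenvalues. Rule (F4) includes logarithms and elliptic integrals. The constants, the times and the formula itself may depend in any way on $N$ and on the spectrum. A program with conditional branches is covered if it follows one branch on some open set of inputs.

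An algorithm may also carry variables that it does not output. We say that the flow is *sampled by a semialgebraic iteration* if there exist a set $W$ as above, an infinite sequence $0=t_0<t_1<\cdots$, and semialgebraic maps $\Xi_k$ on a subset of a fixed space $\mathbb R^L$, such that

$$\text{for every }H\in W\text{ there is an }x\text{ with }\quad \phi_{t_k}(H)=\Xi_k(x)\quad\text{for all }k.$$

This includes every semialgebraic recursion on $\mathbb R^L$ with semialgebraic output. Nothing is assumed about how the initial state $x$ is obtained from $H$.

**LEMMA 2.1.** *A flow satisfying Condition 2.1 that is sampled by a semialgebraic iteration has a finite formula.*

*Proof.* Let $K_m$ be the field generated over $\mathbb R$ by the entries of $\phi_{t_0},\dots,\phi_{t_m}$ on $W$. The image of $(\phi_{t_0},\dots,\phi_{t_m})$ lies in a semialgebraic set of dimension at most $L$, and taking the Zariski closure preserves that dimension [2, §2.8]. Hence every $K_m$ has transcendence degree at most $L$. It follows that $K_m$ is algebraic over $K_{m-1}$ for some $m\ge1$. Rules (F1)–(F3) then give $\phi_{t_m}$. □

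The next lemma, proved in the Appendix, describes the branching of a formula in one variable. A *word* means an element of the free group on two letters.

**LEMMA 2.2.** *Let $f_1,\dots,f_r$ be holomorphic germs at a point of a domain $D\subset\mathbb C$. Suppose that they obey (F1)–(F4), where (F1) now means that $f_j$ is holomorphic on $D$.*

(a) *There is a countable set $\mathcal E\subset D$ such that the list continues analytically along every path in $D$ that avoids $\mathcal E$ after its initial point.*

(b) *There is a word $w\ne1$, depending only on the type, such that each continuation returns to itself along $w(\ell_1,\ell_2)$, for all loops $\ell_1,\ell_2$ in $D\setminus\mathcal E$ at its base point. If (F4) is not used, $w$ may be taken to be a power of the first letter.*

We apply this lemma near a particular solution.

**CONDITION 2.2.** *The solution $H_*(t)\in M$ has a limit as $t\to+\infty$. It extends meromorphically to $\mathbb C$, and its set $P$ of poles lies on the imaginary axis.*

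Let $\ell$ be a loop in $\mathbb C\setminus P$ based at $0$. Every solution that starts sufficiently close to $H_*(0)$ can be continued along $\ell$. Its final value defines a holomorphic *return map* $\Phi_\ell$, which fixes $H_*(0)$. The germ of $\Phi_\ell$ depends only on the homotopy class of $\ell$, and its derivative is the monodromy of the linearised equation. We compose loops so that $\ell\mapsto\Phi_\ell$ is a homomorphism.

**PROPOSITION 2.3.** *Assume Conditions 2.1 and 2.2, and suppose that the flow has a formula. Then there is a word $w\neq1$ such that, for all loops $\ell_1,\ell_2$, the map $\Phi_{w(\ell_1,\ell_2)}$ is the identity on a neighbourhood of $H_*(0)$ in $M$. If the formula is finite, $w$ may be taken to be a power of the first letter.*

*Proof.* Take $w$ from Lemma 2.2, and shrink $W$ so that no leading coefficient in (F3) vanishes on it. Horizontal compression of $\mathbb C$ preserves $\mathbb C\setminus P$. We may therefore assume that $\ell_1,\ell_2$ lie in a bounded open rectangle $B$ whose closure is contained in the strip

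$$|\operatorname{Re}t|<t_m-t_{m-1}.$$

The exponential map of $\mathcal G$ is onto, so there is a Lie algebra element $Z$ with $e^ZH_*(+\infty)\in W$. For a small Lie algebra element $Y$ and small $\epsilon>0$, put

$$\Gamma(t)=e^{\epsilon tZ}e^YH_*(t-t_m),\qquad F_k(t)=\phi_{t_k}(\Gamma(t)).$$

Here the exponentials act through the representation of $\mathcal G$. The curve $\Gamma$ is uniformly close to $H_*(t-t_m)$ on $\overline B$, while $\Gamma(1/\epsilon)\in W$. Every $F_k$ is analytic along the real axis.

Let $k<m$ and $t\in\overline B$. The horizontal segment from $t-t_m$ to $t-t_m+t_k$ lies in the open left half-plane, where $H_*$ has no poles. By analytic dependence on initial values, $F_k$ is holomorphic on $B$ for small $Y$ and $\epsilon$. Thus all inputs to the formula are holomorphic on a domain $D$, consisting of $B$ and a thin neighbourhood of $[0,1/\epsilon]$.

Now put $\ell=w(\ell_1,\ell_2)$. We continue $F_m$ along $\ell$ as follows. At the point $\ell(u)$, start from $\Gamma(\ell(u))$ and integrate along three successive time paths:

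1. backwards along $\ell-t_m$, from $\ell(u)-t_m$ to $-t_m$;
2. along the real axis from $-t_m$ to $0$;
3. along $\ell$, from $0$ to $\ell(u)$.

These paths avoid $P$. For small $Y$ and $\epsilon$ the integration is therefore possible, and the result depends holomorphically on the endpoint. Near the start of $\ell$ it equals $F_m$. At the end of $\ell$, the first path is a contractible loop in the left half-plane and has no effect. Hence the continued value is $\Phi_\ell(F_m(0))$.

On the other hand, the formula holds along $\Gamma$ near $t=1/\epsilon$, so Lemma 2.2 applies on $D$. Continue the formula from $1/\epsilon$ to $0$ and then along $\ell$. To do so, perturb the segment, the base point and the two loops slightly to avoid $\mathcal E$. This does not alter the continuations of $F_m$. The lemma shows that $F_m$ returns to itself.

Consequently $\Phi_\ell$ fixes $F_m(0)=\phi_{t_m}(e^YH_*(-t_m))$. As $Y$ varies near zero, these points fill a neighbourhood of $H_*(0)$ in $M$. □

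## 3. Monodromy along a plane rotation

In this section we linearise (2) along a solution that interchanges two eigenvalues. In components, (2) reads

$$\dot h_{ij}=\sum_k(c_{ik}+c_{jk})h_{ik}h_{kj}.\tag{3}$$

Choose three indices and relabel them $1,2,3$, with $c_{12}\ne0$. Choose three distinct eigenvalues $\lambda_1,\lambda_2,\lambda_3$ of $H_0$, in any order, and set

$$p=\frac{c_{13}}{c_{12}},\qquad q=\frac{c_{23}}{c_{12}},\qquad \kappa=\frac{\lambda_3-\frac12(\lambda_1+\lambda_2)}{\lambda_1-\lambda_2}.$$

Interchanging $\lambda_1$ and $\lambda_2$ only changes the sign of $\kappa$, so we may assume that $c_{12}(\lambda_1-\lambda_2)>0$. After shifting and scaling $H$, scaling $C$, and rescaling time by a positive factor, we have $c_{12}=1$ and $(\lambda_1,\lambda_2,\lambda_3)=(\frac12,-\frac12,\kappa)$.

Equation (3) then has the solution

$$H_*(t)=\frac12\begin{pmatrix}\tanh t&\operatorname{sech}t\\ \operatorname{sech}t&-\tanh t\end{pmatrix}\oplus\operatorname{diag}(\kappa,\dots),$$

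where the remaining eigenvalues are placed on the diagonal. It satisfies Condition 2.2 with $P=i\pi(\mathbb Z+\frac12)$.

Since $\kappa\neq\pm\frac12$, all perturbations $v=(\delta h_{13},\delta h_{23})^T$ are tangent to $M(H_0)$. They form an invariant subsystem of the linearised equation:

$$\dot v=A(t)v,\qquad
A(t)=\begin{pmatrix}
p(\kappa-\frac12\tanh t)&\frac{1-q}{2}\operatorname{sech}t\\[2pt]
-\frac{1+p}{2}\operatorname{sech}t&q(\kappa+\frac12\tanh t)
\end{pmatrix}.\tag{4}$$

Systems of this form occur in the two-level model of Demkov and Kunike [8].

Let $\mathcal M$ be the monodromy group of (4) at $t=0$. Differentiating the identity in Proposition 2.3 gives two tests:

- **(T1)** If the flow has a finite formula, every element of $\mathcal M$ has finite order.
- **(T2)** If the flow has a formula, $\mathcal M$ contains no free group of rank two.

Put $J=\operatorname{diag}(1,-1)$, so that $A(t+i\pi)=JA(t)J$. Let $T_+$ and $T_-$ be the transition matrices of (4) from $0$ to $i\pi$, passing to the right and to the left of $i\pi/2$, respectively. Define $g_\pm=JT_\pm$.

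The corresponding transition from $ik\pi$ to $i(k+1)\pi$ is $J^{k+1}g_\pm J^k$. Along a closed path the factors $J$ cancel, so every product of powers of $g_+,g_-$ with total exponent zero belongs to $\mathcal M$. In particular, $\mathcal M$ contains

$$\Theta=g_+g_-g_+^{-1}g_-^{-1}$$

and all its conjugates under the group generated by $g_+$ and $g_-$.

**LEMMA 3.1.** *Put $\theta_\pm=\frac\pi2\left((p-q)\kappa\mp\frac{p+q}2\right)$. Then $|\operatorname{tr}g_\pm|=2|\sin\theta_\pm|$, and*

$$\operatorname{tr}\Theta=2+8\cos\frac{\pi p}2\cos\frac{\pi q}2\left(\cos\frac{\pi(p-q)}2-\cos\big(\pi(p-q)\kappa\big)\right).\tag{5}$$

*Proof.* For real $x$ with $\pm x>0$, the matrix $g_\pm$ is conjugate to $J$ times the transition matrix from $x$ to $x+i\pi$. Letting $x\to\pm\infty$ shows that its eigenvalues are

$$e^{i\pi p(\kappa\mp1/2)},\qquad -e^{i\pi q(\kappa\pm1/2)}.\tag{6}$$

The matrix $g_-^{-1}g_+$ is the monodromy around $i\pi/2$. The residue of $A$ there is

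$$\frac12\begin{pmatrix}-p&-i(1-q)\\ i(1+p)&q\end{pmatrix},$$

with eigenvalues $\frac12$ and $\frac12(q-p-1)$. Hence $g_-^{-1}g_+$ has eigenvalues $-1$ and $-e^{i\pi(q-p)}$.

Divide $g_\pm$ by $i\exp\big(\frac{i\pi}2[p(\kappa\mp\frac12)+q(\kappa\pm\frac12)]\big)$ to obtain matrices $\hat g_\pm$ of determinant one. With $\delta=\frac\pi2(p-q)$, the traces of $\hat g_+$, $\hat g_-$ and $\hat g_-^{-1}\hat g_+$ are

$$x=2\sin\theta_+,\qquad y=2\sin\theta_-,\qquad z=-2\cos\delta.$$

Fricke's identity $\operatorname{tr}\Theta=x^2+y^2+z^2-xyz-2$ now gives

$$\operatorname{tr}\Theta=2+4\big(\cos\delta+\cos(\theta_+-\theta_-)\big)\big(\cos\delta-\cos(\theta_++\theta_-)\big),$$

which is (5). □

Since $\det\Theta=1$, trace $2$ means that $\Theta$ is unipotent. It then has infinite order unless it is the identity. To decide this, put

$$a=\frac{p+1}2,\qquad b=\frac{q-1}2,\qquad \rho=\frac{(p-q)\kappa}2+\frac{p+q+2}4,\qquad \rho'=a+b+1-\rho.$$

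**LEMMA 3.2.** *If $p,q>-1$ and none of $\rho$, $\rho'$, $\rho-a$, $\rho-b$ is an integer, then $\Theta\ne I$.*

*Proof.* Substitute

$$z=\tfrac12(1+\tanh t),\qquad v_1=e^{p\kappa t}(2\cosh t)^{-p/2}u_1,\qquad v_2=e^{q\kappa t}(2\cosh t)^{q/2}u_2.$$

System (4) becomes

$$\frac{du_1}{dz}=-b\,z^{-\rho}(1-z)^{-\rho'}u_2,\qquad
\frac{du_2}{dz}=-a\,z^{\rho-1}(1-z)^{\rho'-1}u_1.$$

By the differentiation formulas for Gauss's hypergeometric function [16, §15.5], one solution is

$$u_1=F(a,b;\rho;z),\qquad u_2=-\frac a\rho z^\rho(1-z)^{\rho'}F(a+1,b+1;\rho+1;z).$$

The expansion at $z=0$ shows that this solution is an eigenvector of $g_-$. By (6), the eigenvalues of $g_-$ are distinct, because $\rho\notin\mathbb Z$. If $\Theta=I$, the solution is therefore also an eigenvector of $g_+$. Since $a\ne0$, a circuit around $z=1$ must then multiply $F(a+1,b+1;\rho+1;z)$ by a constant.

The local exponents of this function at $1$ are $0$ and $-\rho'$, and they do not differ by an integer. By Gauss's connection formula [16, §15.10], the coefficients of the two local solutions are

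$$\frac{\Gamma(\rho+1)\Gamma(-\rho')}{\Gamma(\rho-a)\Gamma(\rho-b)}
\qquad\text{and}\qquad
\frac{\Gamma(\rho+1)\Gamma(\rho')}{\Gamma(a+1)\Gamma(b+1)}.$$

The hypotheses make both coefficients nonzero. A circuit around $1$ therefore cannot act by a constant factor. □

## 4. The double-bracket equation

We now apply these calculations to (1). A constant orthogonal similarity makes $N=\operatorname{diag}(\mu_i)$. For the three chosen indices, put

$$\eta=\frac{\mu_3-\frac12(\mu_1+\mu_2)}{\mu_1-\mu_2}.$$

Then $p=\frac12-\eta$ and $q=-\frac12-\eta$, and Lemma 3.1 reduces to

$$\operatorname{tr}\Theta=2-4\cos\pi\kappa\cos\pi\eta,\qquad
|\operatorname{tr}g_\pm|=2\left|\sin\frac{\pi(\kappa\pm\eta)}2\right|.\tag{7}$$

**CONDITION 4.1.** *Each of $H_0$ and $N$ has at least three distinct eigenvalues, and at least one of them has three distinct eigenvalues that are not equally spaced.*

*Remark 4.1.* Among any four distinct numbers, some three are not equally spaced. Thus, given the first requirement, Condition 4.1 fails only when both spectra consist of exactly three equally spaced points. In particular, it holds for the $7\times7$ example of [14].

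**LEMMA 4.1.** *Under Condition 4.1, the indices and eigenvalues can be chosen so that $\operatorname{tr}\Theta>2$ and $\mathcal M$ contains a free group of rank two.*

*Proof.* In the unequally spaced triple, give the labels $1,2$ to the adjacent pair with the larger gap. The corresponding parameter, $\kappa$ or $\eta$, then has absolute value in $(\frac12,\frac32)$. In a triple from the other spectrum, give the label $3$ to the middle point. The other parameter then has absolute value less than $\frac12$.

It follows that $\cos\pi\kappa\cos\pi\eta<0$ and $0<|\kappa\pm\eta|<2$. By (7), $\operatorname{tr}\Theta>2$ and $\operatorname{tr}g_\pm\ne0$. In particular, $\Theta$ has one attracting and one repelling fixed point on the complex projective line.

A finite orbit of $\langle g_+,g_-\rangle$ would have to lie within this pair. Neither generator can interchange the two points, since its trace would then vanish. A finite orbit would therefore give a common eigenvector of $g_+$ and $g_-$, forcing $\operatorname{tr}\Theta=2$. Hence all orbits are infinite.

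By Neumann's lemma, a group whose orbits are all infinite can move any finite set off itself. Some conjugate of $\Theta$ therefore shares no fixed point with $\Theta$. By the ping-pong lemma, sufficiently high powers of these two elements of $\mathcal M$ generate a free group of rank two. □

Two equally spaced triples require the second variation.

**LEMMA 4.2.** *If $H_0$ and $N$ each have exactly three distinct eigenvalues, equally spaced, then (1) has no finite formula on $M(H_0)$.*

*Proof.* Give the label $3$ to both middle eigenvalues. Then $\kappa=\eta=0$ and $p=-q=\frac12$. On the invariant $3\times3$ block, (3) gives

$$\dot h_{12}=-(h_{11}-h_{22})h_{12},\qquad
\dot h_{11}-\dot h_{22}=4h_{12}^2+h_{13}^2+h_{23}^2.\tag{8}$$

Start at $e^{-\epsilon Y}H_*(0)e^{\epsilon Y}$, where the skew matrix $Y$ only couples index $3$ to indices $1,2$. The first variation is then a solution $v$ of (4), and we choose $Y$ so that $|v(0)|=1$. From (4),

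$$v_1^2+v_2^2=(\operatorname{sech}t)^{1/2}.$$

Write $2h_{12}=(1+\epsilon^2y+O(\epsilon^3))\operatorname{sech}t$. Equation (8) yields

$$\ddot y+2y\operatorname{sech}^2t=-(\operatorname{sech}t)^{1/2}.$$

The single-valued function $y_0=t\tanh t-1$ solves the homogeneous equation. Therefore

$$\frac d{dt}(y\dot y_0-\dot yy_0)=y_0(\operatorname{sech}t)^{1/2}
=(\operatorname{sech}t)^{1/2}-\frac d{dt}\big(2t(\operatorname{sech}t)^{1/2}\big).$$

Let $\ell$ encircle the segment $[-i\pi/2,i\pi/2]$ once. The square root returns to itself along $\ell$. Each circuit thus adds to $y\dot y_0-\dot yy_0$ the same constant,

$$\oint_\ell(\operatorname{sech}t)^{1/2}\,dt=\pm2i\int_{-\pi/2}^{\pi/2}\frac{du}{\sqrt{\cos u}}\ne0.$$

Hence no nonzero power of $\Phi_\ell$ is the identity on $M(H_0)$ near $H_*(0)$. Proposition 2.3 completes the proof. □

We collect the results in two theorems.

**THEOREM 4.3.** *Let $H_0$ and $N$ be real symmetric matrices, with $N$ not a multiple of the identity. For the flow (1) on $M(H_0)$, the following are equivalent.*

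(i) *$H_0$ has at most two distinct eigenvalues.*

(ii) *Every $\phi_t$ is a rational map.*

(iii) *The flow is sampled by a semialgebraic iteration.*

(iv) *The flow has a finite formula.*

*Proof.* The implication (i)⇒(ii) is the known Riccati case [11]. If $H_0$ is not scalar, write $H=\lambda_2I+(\lambda_1-\lambda_2)\Pi$ with $\Pi$ an orthogonal projector. Then

$$\dot\Pi=(\lambda_1-\lambda_2)(N\Pi+\Pi N-2\Pi N\Pi).$$

With $E=e^{(\lambda_1-\lambda_2)tN}$, the solution starting at $\Pi$ is the projector onto the range of $E\Pi$. This projector is $E\Pi(\Pi E^2\Pi+I-\Pi)^{-1}\Pi E$, which is rational in $\Pi$.

Iterating $\phi_1$ gives (ii)⇒(iii), and Lemma 2.1 gives (iii)⇒(iv).

For (iv)⇒(i), suppose that $H_0$ has at least three distinct eigenvalues. If $N$ does too, then either Lemma 4.1 and (T1) exclude a finite formula, or Lemma 4.2 does.

Otherwise $N$ has exactly two distinct eigenvalues, and one is repeated because $n\ge3$. Choose $\mu_3=\mu_2\ne\mu_1$ and $|\kappa|<\frac12$. Then $(p,q)=(1,0)$, so (5) gives $\operatorname{tr}\Theta=2$. Moreover $a=1$, $b=-\frac12$ and $\rho,\rho'\in(\frac12,1)$. By Lemma 3.2, $\Theta$ is a nontrivial unipotent matrix, and (T1) again excludes a finite formula. □

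A function of $t$ on an interval is *Liouvillian* if it is obtained from $t$ and complex constants by finitely many algebraic operations, exponentials and integrations.

**THEOREM 4.4.** *Let $H_0$ and $N$ satisfy Condition 4.1.*

(i) *The flow (1) has no formula on $M(H_0)$, even when quadratures are allowed.*

(ii) *For almost every initial value in $M(H_0)$, there is no time interval on which all entries of the solution are Liouvillian.*

*Proof.* Part (i) follows from Lemma 4.1 and (T2).

In part (ii) the constants may depend arbitrarily on the initial value, so a further argument is needed. Let $K$ be the countable field generated by the entries of $N$ and the eigenvalues of $H_0$. Call $H\in M(H_0)$ *generic* if every polynomial over $K$ that vanishes at $H$ vanishes on $M(H_0)$. Since $M(H_0)$ is a connected analytic manifold, almost every point is generic. A solution starting at a generic point is generic at all but countably many times.

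Suppose that such a solution is Liouvillian on an interval. After shifting time, we may assume that $H(0)$ is generic and that all functions in its Liouvillian expression are holomorphic at $0$.

Let $H'$ be any generic point. The entries of $H(0)$ and of $H'$ satisfy the same polynomial relations over $K$. Hence some automorphism of the field $\mathbb C$, fixing $K$, sends $H(0)$ to $H'$. Apply it to all Taylor coefficients in the expression. The Taylor coefficients of a solution of (1) are polynomials over $K$ in its initial value, so the series of $H(t)$ becomes that of the solution starting at $H'$.

The automorphism preserves algebraic relations and the relations $f'=g$ and $f'=fg'$. By induction the transformed series converge. This is clear for integrals and exponentials, and a formal power series root of a nonzero polynomial with convergent coefficients is convergent. Thus the solution starting at $H'$ belongs to a list of the same type.

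Apply Lemma 2.2 with $D=\mathbb C$. It gives one word $w\ne1$ such that $\Phi_{w(\ell_1,\ell_2)}$ fixes every generic point near $H_*(0)$. By density, it is the identity there on $M(H_0)$. Choosing loops whose monodromy matrices freely generate a free group gives a contradiction. □

*Remark 4.2.* The equally spaced case does have additional structure. For $n=3$, the Appendix integrates it in implicit form by means of a lemniscatic integral.

## 5. Step-size selection

The step-size selection schemes of [14] depend on the current matrix and lie between two positive constants. We show that, for typical spectra, this freedom does not allow a semialgebraic recursion to remain on the trajectories of (1).

**THEOREM 5.1.** *Suppose that $N$ has three distinct eigenvalues that are not equally spaced. For almost every spectrum of $H_0$, there is no semialgebraic map $\Psi:M(H_0)\to M(H_0)$ of the form*

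$$\Psi(H)=\phi_{\alpha(H)}(H),\qquad 0<\alpha_-\le\alpha(H)\le\alpha_+<\infty.$$

*No regularity of $\alpha$ is assumed.*

*Proof.* Choose $\frac12<|\eta|<\frac32$ and $|\kappa|<\frac12$ as in Lemma 4.1. Then $\Theta$ has no eigenvalue on the unit circle. For almost every spectrum, $\kappa\eta$ is irrational. Let $G(t)$ be the fundamental matrix of (4) with $G(0)=I$, and suppose that $\Psi$ exists.

The matrix $H_*(s)$ is rational in $x=e^s$. Conjugating it by Cayley transforms gives a semialgebraic family $H(x,v,\epsilon)\in M(H_0)$ whose first variation at $\epsilon=0$ is $v\in\mathbb R^2$.

As $\epsilon\downarrow0$, the bounded semialgebraic function $\Psi(H(x,v,\epsilon))$ has a limit. Since $H_*$ is injective on $\mathbb R$, the step-size also has a limit, say $s'-s>0$. The $(1,3)$ and $(2,3)$ entries of $\Psi(H(x,v,\epsilon))$, divided by $\epsilon$, tend to

$$v'=G(s')G(s)^{-1}v.$$

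Thus $x'=e^{s'}$ and $v'$ are semialgebraic functions of $(x,v)$. On some open box with $v\ne0$, they are analytic and algebraic.

Suppose first that $x'$ depends on $v$ there. The implicit function theorem gives a nonzero algebraic function $v(x)$ along which $s'$ is constant. Then

$$u=G(s)^{-1}v=G(s')^{-1}v'$$

is nonzero and algebraic in $e^s$. Both $u$ and $v$ return to themselves after some number $k\ge1$ of circuits of a loop with monodromy $\Theta$. Meanwhile $G$ becomes $G\Theta^k$. Hence $\Theta^ku=u$, which is impossible.

It follows that $x'$ depends only on $x$, and that $G(s')G(s)^{-1}$ is algebraic in $x$. Taking the trace in (4) gives

$$\det G(t)=e^{-2\kappa\eta t}(\cosh t)^{-1/2}.$$

Hence both $x'/x$ and $(x'/x)^{2\kappa\eta}$ are algebraic. An irrational power of a nonconstant algebraic function has infinite branching at a zero of that function. Therefore $s'-s$ is a constant $T>0$.

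Finally, continue $G(s+T)G(s)^{-1}$ within a thin strip around $\operatorname{Re}s=-T$. There $G(s)$ is single-valued, and we obtain the infinitely many branches $G(s+T)\Theta^kG(s)^{-1}$. This contradicts algebraicity in $e^s$. □

## 6. Singular value flows

In this section we consider the second flow discretised in [14]. For real $l\times n$ matrices, it can be written as

$$\dot H=HH^TN-2HN^TH+NH^TH.\tag{9}$$

It evolves on the manifold $S(H_0)$ of matrices with the same singular values as $H_0$.

**THEOREM 6.1.** *Let $l\ge n\ge3$ and $N=\binom{N_0}{0}$, where $N_0=\operatorname{diag}(\mu_1,\dots,\mu_n)$ and $\mu_1>\dots>\mu_n>0$. Suppose that $H_0$ has rank at least two and that its $n$ singular values are not all equal. Then (9) has no formula on any component of $S(H_0)$, and is not sampled there by a semialgebraic iteration.*

*Proof.* Each component is an orbit of $SO(l)\times SO(n)$, so Condition 2.1 holds. There are two components only when $H_0$ is square and invertible, and they are then distinguished by the sign of the determinant.

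Let $\Sigma$ be a diagonal sign matrix. The matrices $H=\binom{\Sigma X}{0}$ with $X=X^T$ form an invariant subspace, on which (9) becomes

$$\dot X=[X,[X,\Sigma N_0]].$$

The triples $(\mu_1,\mu_2,\mu_3)$ and $(\mu_1,\mu_2,-\mu_3)$ cannot both be equally spaced. Choose $\Sigma$ so that $\Sigma N_0$ contains an unequally spaced triple.

Let $\sigma_1\ge\dots\ge\sigma_n$ be the singular values of $H_0$. We may give $X$ these numbers as eigenvalues, with arbitrary signs. By hypothesis, $\sigma_1,-\sigma_2,\sigma_n$ are distinct. Reversing all three signs keeps them distinct and reverses the determinant. Thus every component contains a double-bracket flow satisfying Condition 4.1.

Apply Proposition 2.3 to the component, using the solution supplied by Lemma 4.1. A formula would impose a nontrivial relation on a free subgroup of $\mathcal M$, which is impossible. The last assertion follows from Lemma 2.1. □

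## 7. A characterisation of the QR-algorithm

We now return to (2). These are precisely the equations $\dot H=[\mathcal K(H),H]$ in which $\mathcal K$ is linear, takes skew-symmetric values, and commutes with sign changes of the basis vectors. Indeed, distinct pairs of indices carry distinct nontrivial characters of the sign group, so such a map must act entrywise.

At a diagonal matrix with strictly decreasing entries $\lambda_i$, the linearisation is $\dot h_{ij}=-c_{ij}(\lambda_i-\lambda_j)h_{ij}$. The following condition is therefore necessary for that matrix to be stable.

**CONDITION 7.1.** *The weights satisfy $c_{ij}\ge0$ for $i<j$.*

We say that $C$ is of *QR type* if the indices can be partitioned into classes $I$ such that $c_{ij}=0$ between classes, and $c_{ij}=c_I>0$ for $i<j$ within the class $I$.

**THEOREM 7.1.** *Let $C$ satisfy Condition 7.1.*

(i) *If $C$ is of QR type, then (2) has a finite formula for every spectrum.*

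(ii) *Otherwise, for almost every spectrum, (2) has no finite formula and is not sampled by a semialgebraic iteration.*

*In particular, if all weights above the diagonal are positive, case (i) occurs only for the Toda flow, up to the unit of time.*

*Proof.* In case (i), $C\circ H$ is block diagonal, and each principal submatrix $H_I$ follows its own Toda flow. By [19], [7], the solution is $Q^TH(0)Q$, where

$$Q=\bigoplus_IQ_I,\qquad e^{c_ItH_I(0)}=Q_IR_I.$$

For (ii), suppose first that three indices can be labelled so that $c_{12}\ne0$, $p,q\ge0$ and $p\ne q$. Then $\rho$ is a nonconstant affine function of $\kappa$. By Lemma 3.2, $\Theta\ne I$ for all but countably many $\kappa$.

By (5), $\operatorname{tr}\Theta$ is either identically $2$ or a nonconstant analytic function of $\kappa$. In the first case, $\Theta\neq I$ implies infinite order. In the second, the trace avoids the set $\{2\cos\pi r:r\in\mathbb Q\}$ for all but countably many $\kappa$, and again $\Theta$ has infinite order. Test (T1) and Lemma 2.1 give the conclusion for almost every spectrum.

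Suppose now that no such labelling exists. For $i<j<k$, the labellings $(i,j,k)$ and $(k,j,i)$ give

$$c_{ij}>0\ \Longrightarrow\ c_{ik}=c_{jk},\qquad
c_{jk}>0\ \Longrightarrow\ c_{ik}=c_{ij}.$$

Thus, whenever two of these three weights are nonzero, all three are equal. The graph of nonzero weights is therefore a disjoint union of complete graphs, each with constant weight. Hence $C$ is of QR type. □

One might also try to make the gradient flow of $\psi$ solvable by changing the metric. Let $H_0$ have simple spectrum $\lambda_1>\dots>\lambda_n$. Write $H=U^T\Lambda U$, with $\Lambda=\operatorname{diag}(\lambda_i)$, and $\dot U=\Omega U$. By the same character argument, the $O(n)$-invariant metrics on $M(H_0)$ are

$$\sum_{i<j}m_{ij}\Omega_{ij}^2,\qquad m_{ij}>0.$$

Equation (1) corresponds to constant $m_{ij}$.

**COROLLARY 7.2.** *Fix a simple spectrum and an invariant metric. For almost every diagonal $N$, the gradient flow of $\psi$ has a finite formula if and only if $m_{ij}$ is proportional to $\lambda_i-\lambda_j$.*

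*Proof.* Put $X=UNU^T$. Then

$$-d\psi=4\sum_{i<j}(\lambda_i-\lambda_j)X_{ij}\Omega_{ij}.$$

The gradient flow therefore induces $\dot X=[C\circ X,X]$, with $c_{ij}=4(\lambda_i-\lambda_j)/m_{ij}>0$ for $i<j$. If $N$ has simple spectrum, both $U\mapsto H$ and $U\mapsto X$ are finite algebraic coverings. Thus $H$ and $X$ are locally algebraic functions of one another, and a finite formula for either flow gives one for the other. Now apply Theorem 7.1. □

*Remark 7.1.* The solvability of the flow for this particular metric is due to Duistermaat, Kolk and Varadarajan [9]. The corollary supplies the converse.

## 8. Conclusion

For a nonscalar target, we have shown that the double-bracket flow has a finite exact algorithm on an open subset of an isospectral manifold only in the Riccati case. Under Condition 4.1, it has no explicit solution by quadratures. Among scaled Toda flows with nonnegative weights, and for almost every spectrum, finite exact algorithms exist only for flows built from QR flows.

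These results do not exclude formulas on lower-dimensional invariant sets, implicit solutions, or formulas involving arbitrary higher-order linear differential equations. We have not classified solvability by quadratures when Condition 4.1 fails. For state-dependent step-sizes, we have treated only almost every spectrum.

## 9. Appendix

We first prove Lemma 2.2 and then carry out the integration mentioned in Remark 4.2.

*Proof of Lemma 2.2.* For (a), we use induction on the length of the list. Rules (F1), (F2) and (F4) create no new obstruction to continuation.

For (F3), consider the Riemann surface over $D$ of the earlier members. It is connected and second countable. Replace the polynomial by its monic square-free part over the field of meromorphic functions on this surface. Its roots are simple and locally holomorphic away from the poles of the coefficients and the zeros of the discriminant. These points form a countable set, whose projection we add to $\mathcal E$.

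For (b), the free group $\mathbb F$ on two letters acts on the continuations at a given point by means of $\ell_1$ and $\ell_2$. Put $V_0=\mathbb F$, and define $V_j$ according to the $j$th rule:

- for (F1) or (F2), put $V_j=V_{j-1}$;
- for (F3) of degree $d$, let $V_j$ be generated by the $(d!)$th powers of elements of $V_{j-1}$;
- for (F4), put $V_j=[V_{j-1},V_{j-1}]$.

We claim that $V_j$ fixes the first $j$ germs, and assume this for $j-1$. The claim is immediate for (F1) and (F2). In case (F3), $V_{j-1}$ permutes at most $d$ roots, so its $(d!)$th powers fix them. In case (F4), $V_{j-1}$ changes $f_j$ by additive constants, so its commutators fix $f_j$. This proves the claim.

Every $V_j$ is normal in $\mathbb F$. It is also nontrivial, since $\mathbb F$ is torsion-free and has no nontrivial abelian normal subgroup. The group $V_r$ depends only on the type, and any $w\ne1$ in it has the required property. If (F4) is absent, $V_r$ contains a positive power of the first letter. □

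**PROPOSITION 9.1.** *Let $n=3$, and let both spectra consist of three distinct equally spaced points. Off a set of measure zero, the solutions of (1) are given implicitly by elementary functions and the integral $\mathcal L(x)=\int_0^x|\sin u|^{-1/2}du$.*

*Proof.* After normalisation, $N=\operatorname{diag}(1,0,-1)$ and $H=U^TNU$ with $U\in SO(3)$. The lifted equation $\dot U=U[H,N]$ is the ascending gradient flow of $\frac12\operatorname{tr}(NH)$ for the metric $\frac12\|dU\|^2$.

Use Euler angles $U=R_2(\xi)R_1(\theta)R_2(\zeta)$, where $R_i$ is a rotation about the $i$th axis. Put

$$r=\cos^2(\theta/2),\qquad x=2(\xi+\zeta),\qquad y=2(\xi-\zeta).$$

The potential and the metric become

$$r^2\cos x+(1-r)^2\cos y
\qquad\text{and}\qquad
\frac{dr^2}{r(1-r)}+\frac r4\,dx^2+\frac{1-r}4\,dy^2.$$

Hence

$$\dot x=-4r\sin x,\qquad \dot y=-4(1-r)\sin y,\qquad
\dot r=2r(1-r)\big(r\cos x-(1-r)\cos y\big).$$

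Where $r(1-r)\sin x\sin y\ne0$, differentiation shows that the three quantities

$$k=\frac{r\,|\sin x|^{1/2}}{(1-r)|\sin y|^{1/2}},\qquad
\mathcal L(x)-k\,\mathcal L(y),\qquad
e^{4t}\tan\frac x2\tan\frac y2$$

are constant. The last two determine $x$ and $y$ locally as functions of $t$, and the first then gives $r$. □
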